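# ONLINE CLUSTERING WITH SINGLE SWAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *single-swap* algorithm for online clustering has only one move: it may exchange one of its centers for the point that has just arrived. A heuristic of this kind performed best in the experiments of Chan et al. (2025), but it has no worst-case guarantee. We determine the power of this move for $k$-MEANS, $k$-MEDIAN and general $(k,z)$-CLUSTERING in arbitrary metrics. With exactly $k$ centers, the optimal competitive ratio is $\Theta(\log k/\log\log k)$ for deterministic algorithms and $\Theta(1)$ for randomized algorithms. The heuristic's own rule has ratio $\Omega(k)$ for $k$-MEANS. We also give the tight deterministic ratio when spare centers are allowed. Our algorithms run in polynomial time and make $O(k\log^3(n\Delta))$ swaps in total on $n$ points of aspect ratio $\Delta$. Both lower bounds hold on the line.

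## 1 INTRODUCTION

In $(k,z)$-CLUSTERING we are given a multiset $P$ in a metric space, and we seek $k$ centers $C$ minimizing $\operatorname{cost}(P,C):=\sum_{x\in P}d(x,C)^z$. The cases $z=1$ and $z=2$ are $k$-MEDIAN and $k$-MEANS. In the online version the points arrive one at a time, and the centers must be competitive after every arrival.

An algorithm with only $k$ centers must sometimes revise its decisions. Lattanzi & Vassilvitskii (2017) proposed to count the revisions, and called the total the *consistency*. Fichtenberger et al. (2021) obtained a constant ratio for $k$-MEDIAN with consistency $k\operatorname{poly}\log(n\Delta)$. Chan et al. (2025) reached ratio $1+\epsilon$ for all $z$ with a comparable bound. These algorithms may replace many centers at once, and they may place the replacements anywhere.

Chan et al. also tested a much simpler rule: exchange a center for the *new* point whenever this lowers the cost, choosing the best such exchange. On their datasets this "single swap" heuristic beat every other algorithm in both cost and consistency. They note that it has no worst-case guarantee.

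We ask about the move itself. It changes at most one center per step. It is also the only move available when a point can serve as a center only if it is retained on arrival. *What competitive ratio is possible if the only permitted move is to swap a center for the point that has just arrived?*

### 1.1 OUR RESULTS

We answer this question up to constant factors.

**Theorem 1.1** (Informal; see Theorems 3.1 and 5.1). *Fix $z\ge1$. The optimal competitive ratio of single-swap algorithms with $k$ centers is $\Theta(1)$ with randomization and $\Theta(\log k/\log\log k)$ without it. The upper bounds are attained in polynomial time with consistency $O(k\log^3(n\Delta))$.*

More generally, suppose the algorithm may hold $k+s$ centers, where $0\le s\le k$, while the optimum holds $k$. The optimal deterministic ratio is then
$$\Theta\!\left(\frac{\log\kappa}{\log\log\kappa}\right),\qquad \kappa:=16+\frac{k}{s+1}.$$
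Thus a constant deterministic ratio is possible exactly when $s+1=\Omega(k)$. The greedy rule is far from optimal: its ratio for $k$-MEANS is $\Omega(k)$ (Proposition 5.2).

To our knowledge, no ratio depending only on $k$ was known for single swaps with exactly $k$ centers. Even without restricting where centers open, the best worst-case bound we know for a constant-factor algorithm is $O(\log^3\Delta)$ changes per update (Fan, 2026). For insertions, we reduce this to one swap, with total consistency within polylogarithmic factors of optimal.

Fan's algorithm also handles deletions and adaptive inputs, and it has fast updates. Ours store the input and have large constants. Our randomized guarantee holds in expectation at each time, for an input fixed in advance.

### 1.2 TECHNICAL OVERVIEW

**The moving hole.** Consider slightly more than $k$ distant groups of points, so that some group has no center. An adversary adds points to this group, progressively farther from its core. The algorithm must eventually accept one. It then holds a poor center, and another group loses its center. If the adversary never returns to the first group, the error cannot be repaired. Both of our lower bounds move a hole through the instance in this way.

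**Demands.** When a ball around a new point contains enough points, we record a *demand* for a center near that ball. Demands never move, which prevents a series of individually cheap swaps from carrying the centers far from the data. The priority of a demand is its mass times the $z$-th power of its distance to a better demand. We evict the center whose removal abandons only the lowest priorities.

**Counting holes.** Let $\lambda$ be the highest priority ever abandoned. Every optimal cluster is served with extra cost roughly $\lambda$, but paying this $k$ times is too expensive. Our key lemma shows that at an eviction of level near $\lambda$, all but about $\mathrm{OPT}/\lambda$ optimal clusters are isolated and have their own center. We apply it at two times to show that nearly all of these clusters keep a center until the end.

**Choosing thresholds.** The remaining error arises when an outlying point pushes a count over a threshold. Shifting the thresholds randomly makes this error $O(\mathrm{OPT})$ in expectation. Deterministically, we let the thresholds grow by a factor $1+\eta$ from each radius to the next. An outlying point then matters only if an $\Omega(\eta)$ fraction of its cluster is comparably far out, which gives error $O(\mathrm{OPT}/\eta)$. Only $O(\log k)$ radii are relevant, so we can afford $\eta=\Theta(\log\log k/\log k)$.

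### 1.3 RELATED WORK

The greedy rule is essentially the StreamGreedy algorithm of Gomes & Krause (2010). Buchbinder et al. (2015) study the same move, called preemption, for submodular maximization. For $k$-CENTER, the doubling algorithm of Charikar et al. (2004) already opens centers only at new points.

If centers open only on arrival and can never close, their number must grow with $n$ (Liberty et al., 2016; Moshkovitz, 2021). Bhattacharjee et al. (2023) allow closing and hold $k\operatorname{poly}\log n$ centers, for a different loss. In incremental clustering, clusters may merge but never split, and Fotakis (2006) obtains a constant ratio with $O(k)$ medians. In our model, as in consistent clustering, points always use their nearest center.

Several of our ingredients have precedents. Valuing a ball by its mass and radius follows Mettu & Plaxton (2003). Our priority resembles the density-peak score of Rodriguez & Laio (2014). Random geometric grids and projection onto available centers are used by Chrobak et al. (2008). Our key lemma plays the role of the well separated pair lemmas of Fichtenberger et al. (2021) and Chan et al. (2025).

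## 2 PRELIMINARIES

The input is a sequence $p_1,\dots,p_n$ in a metric space $(X,d)$, with $n\ge2$ and repetitions allowed. Distinct input locations are at distance between $1$ and $\Delta$. Let $P_t$ be the multiset of the first $t$ points. Let $\mathrm{OPT}_t$ be the minimum of $\operatorname{cost}(P_t,V)$ over $V\subseteq X$ with $|V|\le k$, which we assume is attained. Balls are closed, and points are counted with multiplicity. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $z\geq1$.

**Definition 2.1** (Single-swap algorithm). A single-swap algorithm with $k'$ centers starts from $C_0=\emptyset$. After seeing $p_t$, it outputs
$$C_t\subseteq C_{t-1}\cup\{p_t\},\qquad |C_t|\le k'.$$
It is *$K$-competitive* if $\mathbb E[\operatorname{cost}(P_t,C_t)]\le K\cdot\mathrm{OPT}_t$ for every fixed input and every $t$. Its *consistency* is $\sum_t|C_t\setminus C_{t-1}|$.

Closing a center can be postponed until its slot is needed, without increasing the cost or the consistency. Hence every step can be made to consist of at most one exchange.

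We often use the following case of Markov's inequality.

**Fact 2.2.** *If $w\geq 1$ points have total cost at most $o$ with respect to a center $v$, then at least half of them lie in $\operatorname{ball}(v,(2o/w)^{1/z})$.*

## 3 FRAMEWORK AND PROOF OF MAIN THEOREM

**Theorem 3.1.** *For all $k\ge1$ and $0\le s\le k$, in every metric space, there are*

1. *a randomized $O(1)$-competitive single-swap algorithm with $k$ centers, and*
2. *a deterministic $O(\log\kappa/\log\log\kappa)$-competitive single-swap algorithm with $k+s$ centers.*

*Both run in time polynomial in $n$ and $\log\Delta$, and have consistency $O(k\log^3(n\Delta))$ on every execution.*

The proof has two steps. The first reduces to the case where an upper bound $G$ on the optimum is known. We cannot simply restart when $G$ changes, because the new run may want points that we have discarded. Instead we simulate the new run and represent each of its centers by an available *proxy*.

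**Lemma 3.2** (Switching). *Let $k\le k'\le2k$. Suppose that for every $G\ge2^{-z}$ there is a polynomial-time single-swap algorithm $\mathcal A_G$ with $k'$ centers that, on inputs of length at most $n$ and optimum at most $G$, has expected final cost at most $KG$ and consistency at most $\Gamma$. Then Algorithm 1 is a polynomial-time $O(K)$-competitive single-swap algorithm with $k'$ centers and consistency $O((\Gamma+k\log(2\Delta))\log(n\Delta))$.*

The second step is the main part of the paper.

**Lemma 3.3** (Algorithms for bounded optimum). *Such algorithms $\mathcal A_G$ exist with $\Gamma=O(k\log^2(n\Delta))$. There is a randomized family with $k'=k$ and $K=O(1)$, and a deterministic family with $k'=k+s$ and $K=O(\log\kappa/\log\log\kappa)$.*

Deterministic local search gives a polynomial-time $O(1)$-approximation for offline $(k,z)$-CLUSTERING (Gupta & Tangwongsan, 2008). Let $G_t$ be the largest cost it returns on $P_1,\dots,P_t$, rounded up to a power of two if positive. Then $G_t$ is nondecreasing and $\mathrm{OPT}_t\le G_t=O(\mathrm{OPT}_t)$. Set $G_0:=0$.

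---

**Algorithm 1:** Processing $p_t$

1. If $G_t=0$, output $C_{t-1}\cup\{p_t\}$ and skip the remaining steps.
2. If $G_t>G_{t-1}$, simulate $\mathcal A_{G_t}$ on $p_1,\dots,p_{t-1}$. For each of its centers $u$, let the proxy $\sigma(u)$ be the point of $C_{t-1}$ nearest to $u$.
3. Give $p_t$ to the simulation, and let $U_t$ be its output. If it opens $p_t$, set $\sigma(p_t):=p_t$.
4. For each $u\in U_t$ with $d(u,p_t)<d(u,\sigma(u))/2$, set $\sigma(u):=p_t$.
5. Output $C_t:=\sigma(U_t)$.

---

Theorem 3.1 follows by composing the two lemmas. We prove Lemma 3.2 in Section A.

## 4 ALGORITHMS FOR BOUNDED OPTIMUM: PROOF OF LEMMA 3.3

Let $\tau:=G/k$, $J:=\lceil4z\rceil+6$ and $M:=2^J\ge1024$. The algorithm has parameters $\theta\in[0,1]$ and $\beta\ge\beta_0$, where $\beta_0$ is a sufficiently large constant depending only on $z$. In the analysis for general $\beta$, hidden constants do not depend on $\beta$.

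### 4.1 DEMANDS

**Definition 4.1** (Classes, radii and thresholds). Class $j\ge0$ has *mass* $\mu_j:=\beta^{j-1-\theta}$. Its *radii* are the numbers $\rho=2^i$ with $i\in\mathbb Z$, $i\equiv j\pmod J$ and $\mu_j\rho^z\ge\tau$. We list them as $\rho_{j,0}<\rho_{j,1}<\cdots$. Each radius has a *threshold*
$$m(j,\rho)\in[\mu_j,\ \mu_{j+1}/2],$$
which is nondecreasing in $\rho$.

Consecutive radii of a class have ratio $M$, and $\mu_j\rho_{j,0}^z<M^z\tau$. The thresholds are chosen in Section 4.3.

**Definition 4.2** (Demand). When $p_t$ arrives, do the following for each class $j$. Take the smallest radius $\rho$ of the class, if any, such that $\operatorname{ball}(p_t,\rho)$ contains at least $m(j,\rho)$ points of $P_t$. Create a *demand* of class $j$, radius $\rho$ and *site* $p_t$, unless an existing demand of class $j$ and radius at most $\rho$ has its site within $100\rho$ of $p_t$.

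We write $q_a,\rho_a,\mu_a$ for the site, radius and mass of a demand $a$. Its *support* is the multiset of at least $\mu_a$ points counted at its creation. A point *hits* $a$ if it lies in $\operatorname{ball}(q_a,100\rho_a)$, and a set hits $a$ if one of its points does.

**Definition 4.3** (Order, activity and priority). Demands are totally ordered by preferring higher class, then smaller radius, then earlier creation. We write $b\succ a$ if $b$ is better than $a$.

A demand $a$ is *retired* once there is a demand of the same class and smaller radius with site within $3\rho_a$ of $q_a$. Until then it is *active*. Its *priority* at time $t$ is
$$\pi_t(a):=\mu_a\cdot\min_{b\succ a}\big(d(q_a,q_b)+\rho_b\big)^z,$$
where $b$ ranges over all demands created by time $t$, active or retired, and $\min\emptyset=\infty$.

### 4.2 SINGLE-SWAP ALGORITHM

---

**Algorithm 2:** $\mathcal A_G$, processing $p_t$

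1. Create demands as in Definition 4.2.
2. Let $S_t:=C_{t-1}\cup\{p_t\}$ if a demand was created, and $S_t:=C_{t-1}$ otherwise.
3. If $|S_t|\le k+s$, output $C_t:=S_t$.
4. Otherwise, let the *score* of $c\in S_t$ be the largest priority of an active demand hit by $c$ and by no other point of $S_t$, or $0$ if there is none. Evict a point of minimum score and output the rest as $C_t$. This minimum is the *level* of the eviction.

---

Only the best demand has infinite priority, so every level is finite.

Fix an input with $\mathrm{OPT}_n\le G$ and an optimal solution $V$ with no empty cluster. For $v\in V$, let $A_v$ be its cluster, $w_v:=|A_v|$, and $o_v:=\operatorname{cost}(A_v,\{v\})$.

**Definition 4.4** (Critical radius). A radius $\rho_{j,i}$ with $i\ge1$ is *critical* for $v$ if $w_v\ge m(j,\rho_{j,i})$ and
$$|A_v\cap\operatorname{ball}(v,\rho'/2)|<m(j,\rho')\quad\text{for every smaller radius $\rho'$ of class $j$}.$$
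Let $\operatorname{crit}(v)$ be the supremum of the critical radii, or $0$ if there are none.

**Lemma 4.5** (Cost bound). *For every choice of $\theta$, $\beta\ge\beta_0$ and thresholds,*
$$\operatorname{cost}(P_n,C_n)\le O(\beta^{4z+4})\,G+O(1)\sum_{v:\ o_v\le G/(s+1)}w_v\operatorname{crit}(v)^z .$$

Section C proves this lemma, along with the time and consistency bounds.

### 4.3 CHOOSING THE THRESHOLDS

**Randomized thresholds.** Take $s=0$, $\beta=\beta_0$, $\theta$ uniform in $[0,1]$, and $m(j,\rho):=\mu_j$.

Fix $v$, and let $d_1\le\dots\le d_{w_v}$ be the distances from the points of $A_v$ to $v$. Let $\mu^*$ be the largest class mass that is at most $w_v$. If $\rho$ is critical, then fewer than $\mu^*$ points of $A_v$ lie within $\rho/(2M)$ of $v$. Hence $\operatorname{crit}(v)\le2M d_{\lceil\mu^*\rceil}$.

The variable $\mu^*$ has density $1/(x\ln\beta)\le\beta/w_v$ on $(w_v/\beta,w_v]$. Therefore
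$$\mathbb E[w_v\operatorname{crit}(v)^z]\le(2M)^z\beta\sum_i d_i^z=O(o_v),$$
and Lemma 4.5 gives expected cost $O(G)$.

**Deterministic thresholds.** Take $\theta=0$ and
$$I:=\max\{I_0,\lceil\log_2\kappa\rceil\},\qquad\beta:=I^{1/(8z+8)},\qquad\eta:=\frac{\ln(\beta/2)}{I}.$$
Here $I_0\geq2$ is an integer constant large enough that $\beta\ge\beta_0$ and $1/I\le\eta\le1$. Set
$$m(j,\rho_{j,i}):=\mu_j(1+\eta)^{\min\{i,I\}}.$$
These thresholds are valid because $(1+\eta)^I\le\beta/2$.

Suppose $o_v\le G/(s+1)$ and $\rho_{j,i}$ is critical for $v$. Let $\rho':=\rho_{j,\min\{i,I\}-1}$. Fewer than $m(j,\rho')\le w_v/(1+\eta)$ points of $A_v$ lie within $\rho'/2$ of $v$, so
$$o_v\ge(\eta/2)\,w_v(\rho'/2)^z.\tag{1}$$
If $i>I$, then $w_v\rho'^z\ge M^{z(I-1)}\tau$, and (1) gives
$$o_v\ge\frac{M^{I-1}}{4I}\,\tau>2^I\tau\ge\kappa\tau>\frac{G}{s+1},$$
a contradiction. So $i\le I$ and $\rho_{j,i}=M\rho'$. Now (1) gives $w_v\operatorname{crit}(v)^z=O(o_v/\eta)$. By Lemma 4.5, the cost is
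$$O(\sqrt I+I/\log I)\,G=O(\log\kappa/\log\log\kappa)\,G.$$
This proves Lemma 3.3. $\square$

## 5 LOWER BOUNDS

**Theorem 5.1.** *For $\kappa$ larger than a constant, every deterministic single-swap algorithm with $k+s$ centers has ratio $\Omega(\log\kappa/\log\log\kappa)$. This holds on the line, with $n$ and $\Delta$ polynomial in $k$.*

*Proof.* Let $h:=s+1$. For an integer $K\ge2$, put $I:=\lceil K\log_2K\rceil$ and $D:=2^{I+1}$. Choose the largest $K$ with $2KD^z\le k/h$. Then $K=\Omega(\log\kappa/\log\log\kappa)$ and $k\ge4h$.

**The adversary.** There are $k+2h$ *blocks* $[uD,uD+D/2]$, for $u=1,\dots,k+2h$. First insert $w_0:=K$ points at the left end of every block.

Each block has a further schedule of $I$ layers. Layer $i$ consists of $\lceil w_{i-1}/K\rceil$ points at offset $2^i$, and it brings the size of the block to $w_i$. Thus
$$w_{i-1}/K\le w_i-w_{i-1}\le2w_{i-1}/K,\qquad K^2\le w_I\le K^{O(1)}.$$

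Repeatedly pick a block that contains no center and has not finished its schedule, and insert its next point. Call such a block *touched*. Stop when $k-2h$ blocks are touched, or when every block without a center is finished. Both $n$ and $\Delta$ are polynomial in $k$.

**The algorithm's cost.** Give a touched block whose latest point is in layer $i$ the value $w_{i-1}2^{iz}$. Let $E$ be the sum of these values.

The block had no center just before its latest point arrived, so that point is its only possible center. Its first $w_{i-1}$ points are therefore at distance at least $2^{i-1}$ from every center. Hence the algorithm pays at least $2^{-z}E$.

If $k-2h$ blocks are touched, then $E\ge Kk/2\ge hK^2D^z$. Otherwise at least $h$ finished blocks have no center, and the algorithm pays at least $hK^2(D/2)^z$. In both cases it pays at least $2^{-z}Y$, where $Y:=\max\{E,hK^2D^z\}$.

**The optimal cost.** At least $4h$ blocks are untouched. Choose $2h$ of them with indices of equal parity, and open the left ends of the other $k$ blocks. Each chosen block is served from a neighbor at cost $KD^z$. A touched block at layer $i$ costs at most
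$$\sum_{l\le i}(2w_{l-1}/K)\,2^{lz}\le(4/K)\,w_{i-1}2^{iz}.$$
So $\mathrm{OPT}_n\le4E/K+2hKD^z\le6Y/K$, and the ratio is at least $K/(6\cdot2^z)$. $\square$

We next consider the greedy rule, applied directly to the input rather than to a sampled coreset. It opens the first $k$ distinct points. Afterwards it makes the best strictly improving swap with the new point, if there is one.

**Proposition 5.2.** *For $k$-MEANS on the line, the greedy rule has ratio at least $(\lceil k/2\rceil-1)/5$.*

*Proof.* Let $g:=\lceil k/2\rceil$. A *gadget* has $2g$ points at offset $0$ and $g$ points at offset $3$. Take $g$ gadgets, and one isolated point if $k$ is even. Place them so far apart that none ever loses its last center.

First insert everything except the points at offset $3$ of one gadget. These occupy $k$ locations, which all become centers. Then insert the omitted points. Opening one saves at most $9g$ and closing a center costs at least $9g$, so no swap occurs. Call this gadget *deficient* and the others *fresh*.

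While a fresh gadget remains, do the following in the deficient gadget.

1. Insert one point at offset $1$. Moving the gadget's center there reduces its cost from $9g+1$ to $6g$. Opening it as a second center saves only $5g+1$, at a cost of at least $9g$ elsewhere. So greedy moves the center.
2. Insert $2g$ more points at offset $3$. The saving from opening there rises to $12g$. Closing offset $3$ of a fresh gadget costs $9g$, and every other closing costs at least $12g$. So greedy makes such a swap, and a fresh gadget becomes deficient.

A processed gadget has centers at offsets $1$ and $3$. Closing them costs $16g+4$ and $12g$, so the stated bounds remain valid in later rounds.

In the end, each of the $g-1$ processed gadgets costs greedy $2g$, whereas centers at offsets $0$ and $3$ would cost $1$. Greedy pays at least $2g(g-1)$, and the optimum is at most $(g-1)+9g\le10g$. $\square$

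# Appendices

## A PROOF OF THEOREM 3.1

Given Lemma 3.3, it remains to prove the switching lemma.

*Proof of Lemma 3.2.* While $G_t=0$, there are at most $k$ distinct locations and the cost is zero. Later, every proxy in use belongs to $C_{t-1}\cup\{p_t\}$, and $|C_t|\le|U_t|\le k'$. So Algorithm 1 is a single-swap algorithm, and it clearly runs in polynomial time.

An *epoch* is a maximal interval on which $G_t$ is constant and positive. A positive optimum lies in $[2^{-z},n\Delta^z]$, so there are $O(\log(n\Delta))$ epochs. They do not depend on any random choices.

Consider a time $t$ in the epoch beginning at $t'+1$. Let $x\in P_t$, and let $u$ be its nearest point in $U_t$. If the simulation opened $u$ during this epoch, then $\sigma(u)=u$. Otherwise $u$ has been present throughout the epoch, and $d(u,\sigma(u))$ has never increased. In that case:

- If $x$ arrived during the epoch, step 4 gives $d(u,\sigma(u))\le2d(u,x)$.
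- If $x$ arrived earlier, step 2 gives $d(u,\sigma(u))\le d(u,x)+d(x,C_{t'})$.

In all cases,
$$d(x,C_t)\le3d(x,U_t)+\mathbf 1[x\text{ arrived by time }t']\cdot d(x,C_{t'}).$$
Let $F_t:=(\mathbb E\operatorname{cost}(P_t,C_t))^{1/z}$. Minkowski's inequality gives $F_t\le3(KG_t)^{1/z}+F_{t'}$. The guesses at least double between epochs, so $F_t=O((KG_t)^{1/z})$. This proves the ratio.

Within an epoch, a real center opens only when the simulation opens one or a proxy changes. Only the at most $2k$ initial centers of the simulation change proxies, each $O(\log(2\Delta))$ times. Summing over epochs proves the consistency bound. $\square$

## B PROPERTIES OF DEMANDS

From now on, $C_t$ is the output of Algorithm 2. Let $\lambda$ be the maximum of $\tau$ and all eviction levels up to time $n$.

**Fact B.1.** *At every time $t\le n$:*

1. *Two demands of the same class and the same radius $\rho$ have sites more than $100\rho$ apart.*
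2. *Active demands of the same class have disjoint supports.*
3. *For every demand $a$ there is an active demand $\phi(a)\succeq a$ of the same class, with radius at most $\rho_a$ and site within $4\rho_a$ of $q_a$.*
4. *Every active demand $a$ with $\pi_t(a)>\lambda$ is hit by $C_t$.*

*Proof.* Item 1 is the creation rule. Item 2 follows from item 1 and the retirement rule.

For item 3, repeatedly pass from a retired demand to one that retires it. The radius shrinks by a factor at least $M$ each time, so the total distance is at most $3\rho_a/(1-1/M)$.

For item 4, the new point hits $a$ when $a$ is created. Priorities never increase and retirement is permanent. So evicting the last point that hits $a$ would have been an eviction of level above $\lambda$. $\square$

**Lemma B.2** (Existence). *Let $x\in X$ and $t\le n$.*

1. *If $\rho$ is a radius of class $j$ and $\operatorname{ball}(x,\rho/2)$ contains at least $m(j,\rho)$ points of $P_t$, then by time $t$ there is a demand of class $j$ and radius at most $\rho$ with site within $101\rho$ of $x$.*
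2. *If $\operatorname{ball}(x,r)$ contains $w\ge1$ points of $P_t$, then by time $t$ there is a demand $a$ with $\mu_a>w/\beta^2$ and $\rho_a+d(q_a,x)=O(r+(\tau/\mu_a)^{1/z})$.*

*Proof.* For item 1, consider the last of these points to arrive. Its ball of radius $\rho$ meets the threshold. So it creates a demand of class $j$ and radius at most $\rho$, or such a demand already has its site within $100\rho$ of it.

For item 2, take the largest $j$ with $\mu_{j+1}\le w$, which exists because $\mu_1\le1$. Apply item 1 to the smallest radius of class $j$ that is at least $2r$. $\square$

The next lemma shows that repeated evictions cannot move the centers far from a populous ball.

**Lemma B.3** (Covering). *There is a constant $\gamma\ge1$, depending only on $z$, such that if $\operatorname{ball}(x,r)$ contains at least $w>0$ points of $P_t$, then*
$$d(x,C_t)\le\gamma\big(r+\beta^4(\lambda/w)^{1/z}\big).$$

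*Proof.* Let $L_j:=(\lambda/\mu_j)^{1/z}$, and let $a$ be a demand of class $j$. We claim that within distance $O(\rho_a+\beta^2L_j)$ of $q_a$ there is either a center of $C_t$, or the site of a demand of higher class and radius $O(\beta^2L_j)$.

Start with $a_0:=\phi(a)$, and perform up to $N:=\lceil\beta^2\rceil$ steps as follows. If $\pi_t(a_i)>\lambda$, stop; then $C_t$ hits $a_i$. Otherwise some $b\succ a_i$ has $d(q_{a_i},q_b)+\rho_b\le L_j$. If $b$ has higher class, stop. If not, put $a_{i+1}:=\phi(b)$.

Each step moves the site by at most $5L_j$ and produces a radius at most $L_j$. So the claim holds if the walk stops.

Otherwise $a_1\prec\dots\prec a_N$ are distinct active demands of class $j$. Their disjoint supports contain at least $N\mu_j\ge\mu_{j+2}$ points, all within $(5N+1)L_j$ of $q_{a_0}$. This meets every threshold of class $j+1$. Since $\lambda\ge\tau$, that class has a radius between $2(5N+1)L_j$ and $M$ times this value. Lemma B.2(1) now proves the claim.

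Apply the claim repeatedly. The class increases each time, so we eventually reach a center, and
$$d(q_a,C_t)=O\Big(\rho_a+\beta^2\sum_{i\ge j}L_i\Big)=O(\rho_a+\beta^2L_j).$$
Finally, take the demand from Lemma B.2(2). For it, $(\tau/\mu_j)^{1/z}\le L_j\le\beta^2(\lambda/w)^{1/z}$. $\square$

## C ANALYSIS OF THE ALGORITHM IN SECTION 4.2

### C.1 TIME COMPLEXITY AND CONSISTENCY

**Lemma C.1.** *If $G\ge\max\{2^{-z},\mathrm{OPT}_n\}$, then Algorithm 2 runs in polynomial time and has consistency $O(k\log^2(n\Delta))$.*

*Proof.* Only the $O(\log n)$ classes with $\mu_j\le n$ can have demands. Each point therefore creates $O(\log n)$ demands, and all scores can be computed directly in polynomial time.

A center opens only when a demand is created, so we count demands. We may assume $k\le n$. Since thresholds are nondecreasing, a demand of class $j$ has radius $\rho_{j,0}$ or radius less than $M\Delta$. Also $\rho_{j,0}\ge(G/(kn))^{1/z}$. Hence each class uses $O(\log(n\Delta))$ radii.

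Fix a class $j$ and a radius $\rho$. By Fact B.1(1), at most $k$ such demands have a point of $V$ within $2\rho$ of their site. The others have disjoint supports, each costing $V$ at least $\mu_j\rho^z\ge\tau$. So there are at most $k+G/\tau=2k$ such demands. $\square$

### C.2 COST ANALYSIS

Let $D_v:=d(v,V\setminus\{v\})$, with $D_v=\infty$ if $|V|=1$. We first state the key lemma and derive the cost bound from it.

**Lemma C.2** (Counting). *Suppose the eviction at time $t$ has level at least $\ell$, where $\ell\ge\lambda/\beta^3$. For a demand $a$, put*
$$R_a:=(\ell/\mu_a)^{1/z},\qquad r_a:=\max\{\rho_a,R_a/50\}.$$
*Then $s+1=O(G/\ell)$. Moreover, for all but $O(G/\ell)$ centers $v\in V$, there is a demand $a$, active at time $t$ and hit by $C_t$, with*
$$\pi_t(a)\ge\ell,\qquad d(q_a,v)\le2r_a,\qquad D_v\ge18r_a.$$

We say that such a demand *holds* $v$ at $(t,\ell)$.

*Proof of Lemma 4.5.* We have $\operatorname{cost}(A_v,C_n)\le2^z(o_v+w_vd(v,C_n)^z)$, so it suffices to bound $\sum_vw_vd(v,C_n)^z$. Fact 2.2 and Lemma B.3 give, for every $v$,
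$$w_vd(v,C_n)^z=O(o_v+\beta^{4z}\lambda).\tag{2}$$
If $\lambda\le\beta^4\tau$, summing (2) proves the lemma. Assume from now on that $\lambda>\beta^4\tau$.

Let $t_0$ be the time of an eviction of level $\lambda$. Put $\ell:=\lambda/\beta^3$, and let $t_1\ge t_0$ be the last time of an eviction of level at least $\ell$. Call $v$ *good* if it is held at $(t_0,\lambda)$, it is held at $(t_1,\ell)$, and $o_v\le\lambda/\beta^4$.

By Lemma C.2, only $O(\beta^4G/\lambda)$ centers are not good. By (2), they contribute $O(\beta^{4z+4})G$. Since $\lambda=O(G/(s+1))$ and $\beta$ is large, every good center has $o_v\le G/(s+1)$. It therefore suffices to prove that every good $v$ satisfies
$$w_vd(v,C_n)^z=O\big(\beta^2(o_v+\tau)+w_v\operatorname{crit}(v)^z\big).\tag{3}$$

Fix a good $v$. Say that a demand $a$ *belongs to* $v$ if $\rho_a\le D_v/18$ and $d(q_a,v)\le D_v/3$. Its support then lies at distance less than $D_v/2$ from $v$, so it is contained in $A_v$. Averaging over the support gives
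$$d(q_a,v)\le\rho_a+\delta_a,\qquad\text{where }\delta_a:=(o_v/\mu_a)^{1/z}.\tag{4}$$

A demand that holds $v$ belongs to $v$. Let $w(t)$ be the number of points of $A_v$ that have arrived by time $t$. The demand holding $v$ at $(t_0,\lambda)$ has mass at most $w(t_0)$. Since $18/50>1/3$, this gives
$$w(t)(3D_v)^z\ge\lambda\qquad\text{for all }t\ge t_0.\tag{5}$$

For $t\ge t_0$, let $h_t$ be the best demand belonging to $v$ that has been created by time $t$.

**Claim C.3.** *For $t\ge t_0$, the demand $h_t$ exists and is active. It satisfies $\mu_{h_t}>w(t)/(2\beta^2)$ and $\pi_t(h_t)\ge\ell$.*

*Proof.* Fact 2.2 and Lemma B.2(2) give a demand $a$ with $\mu_a>w(t)/(2\beta^2)$ and
$$\rho_a+d(q_a,v)=O\big((\beta^2(o_v+\tau)/w(t))^{1/z}\big)=O(\beta^{-2/z})D_v.$$
The last step uses $o_v,\tau\le\lambda/\beta^4$ and (5). For large $\beta$, this demand belongs to $v$. So $h:=h_t$ exists and has the stated mass. The same estimate gives $\delta_h\le D_v/18$, and hence $d(q_h,v)\le D_v/9$ by (4).

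A demand retiring $h$ would have smaller radius and a site within $D_v/9+3D_v/18<D_v/3$ of $v$. It would belong to $v$ and be better than $h$. So $h$ is active.

No demand $b\succ h$ belongs to $v$. Thus $\rho_b>D_v/18$ or $d(q_b,q_h)>D_v/3-D_v/9$. By (5),
$$\pi_t(h)\ge\frac{w(t)}{2\beta^2}\Big(\frac{D_v}{18}\Big)^z\ge\frac{\lambda}{2\cdot54^z\beta^2}\ge\ell.\qquad\square$$

**Claim C.4.** *For $t\ge t_1$, the set $C_t$ hits $h_t$.*

*Proof.* Let $a$ hold $v$ at $(t_1,\ell)$, and let $h:=h_{t_1}$. If $h=a$, then $C_{t_1}$ hits $h$. Otherwise $h\succ a$, so $\delta_h\le\delta_a$.

Put $\rho:=\max\{\rho_a,\rho_h\}$. Since $o_v\le\ell/\beta$, we have $\delta_a\le R_a/8$. From $\pi_{t_1}(a)\ge\ell$ and (4),
$$R_a\le d(q_a,q_h)+\rho_h\le3\rho+2\delta_a.$$
Hence $\rho\ge R_a/4\ge2\delta_a$, and (4) gives $d(q_a,q_h)\le3\rho$. There are three cases.

1. *$\rho_h>\rho_a$.* Radii are powers of two, so the center hitting $a$ is within $100\rho_a+3\rho_h\le53\rho_h$ of $q_h$. It therefore hits $h$.
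2. *$\rho_h\le\rho_a$ and the classes agree.* Equal radii contradict Fact B.1(1). A smaller radius means that $h$ retires $a$. So this case is impossible.
3. *$\rho_h\le\rho_a$ and $h$ has higher class.* The support of $h$ has at least $\beta\mu_a$ points, all in $A_v$. By Fact 2.2, at least $\beta\mu_a/2$ of them lie within $(2/\beta)^{1/z}\delta_a\le\rho_a/(2M)$ of $v$. The number $\rho_a/M$ is a radius of the class of $a$, because
$$\mu_a(\rho_a/M)^z\ge\ell/(4M)^z\ge\beta\tau/(4M)^z\ge\tau.$$
Lemma B.2(1) gives a demand of that class with radius at most $\rho_a/M$. Its site is within $101\rho_a/M+\rho_a+\delta_a\le3\rho_a$ of $q_a$, so it retires $a$. This case is also impossible.

This proves the claim at time $t_1$. For $t>t_1$, either $h_t=h_{t-1}$ or $p_t$ creates $h_t$. By induction, $S_t$ hits $h_t$. By Claim C.3, losing the last point that hits it requires an eviction of level at least $\ell$, and none occurs after $t_1$. $\square$

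Now let $h:=h_n$, and let $j$ be its class. The two claims and (4) give
$$d(v,C_n)\le101\rho_h+\delta_h,\qquad w_v<2\beta^2\mu_h.$$
In particular, $w_v\delta_h^z\le2\beta^2o_v$. If $\rho_h\le\delta_h$ or $\rho_h=\rho_{j,0}$, then (3) follows.

Otherwise we show that $\rho_h$ is critical, which also gives (3). The support of $h$ shows that $w_v\ge m(j,\rho_h)$. Suppose a smaller radius $\rho'$ of class $j$ had $|A_v\cap\operatorname{ball}(v,\rho'/2)|\ge m(j,\rho')$. Lemma B.2(1) would give a demand of class $j$ and radius at most $\rho'$, with site within $101\rho'+2\rho_h\le3\rho_h$ of $q_h$. It would retire $h$, contradicting Claim C.3. This proves Lemma 4.5. $\square$

#### C.2.1 MOST OPTIMAL CENTERS ARE HELD: PROOF OF LEMMA C.2

For each of the $k+s+1$ points of $S_t$, select an active demand of priority at least $\ell$ that only this point hits. No point of $S_t$ hits two selected demands.

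**Conflicts.** Say that distinct selected demands $a,b$ *conflict* if $d(q_a,q_b)\le20(r_a+r_b)$. We claim that in this case
$$\rho_a=\rho_b=r_a=r_b.\tag{6}$$
Suppose $b\succ a$, and let $r:=\max\{r_a,r_b\}$. Then
$$R_b\le R_a\le d(q_a,q_b)+\rho_b\le41r.$$
So $r$ exceeds both $R_a/50$ and $R_b/50$, and hence $r=\max\{\rho_a,\rho_b\}$. If the radii differed, the smaller would be at most $r/2$. The point hitting that demand would be within $50r+40r$ of the other site, so it would hit both demands. This proves (6).

**Groups.** Repeatedly take the best remaining selected demand $b$ as a *leader*. Remove it together with all remaining demands that conflict with it, and call these its *group*. Leaders do not conflict, so their *zones* $\operatorname{ball}(q_b,20r_b)$ are disjoint.

Consider a group of size $g$ with leader $b$. By (6), its members have equal radius, and if $g\ge2$ their sites are within $80\rho_b$ of each other. By Fact B.1(1), their classes are distinct. By Definition 4.1, their classes are congruent modulo $J$. The lightest member $a$ has $\mu_ar_a^z\ge\ell/50^z$, so
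$$\mu_br_b^z\ge\beta^{J(g-1)}\ell/50^z.\tag{7}$$

**Expensive groups.** Call the group *expensive* if at least half of the support of $b$ is farther than $r_b/\gamma$ from $V$, and *cheap* otherwise. By (7), the support of an expensive leader costs $V$ at least $\Omega(g\ell)$. These supports lie in disjoint zones. So the total number $e$ of demands in expensive groups is $O(G/\ell)$.

**Cheap groups.** In a cheap group, more than $\mu_b/2$ points of the leader's support lie within $r_b/\gamma$ of
$$V_b:=V\cap\operatorname{ball}(q_b,2r_b).$$
In particular, $V_b\ne\emptyset$. We claim that $|V_b|\ge2g$ whenever $g\ge2$.

If not, some $v\in V_b$ has at least $\mu_b/(4g)$ points of $P_t$ within distance $r_b/\gamma$. Lemma B.3, inequality (7) and $\lambda\le\beta^3\ell$ give
$$d(v,C_t)\le r_b+50\gamma\,r_b\big(4g\,\beta^{4z+3-J(g-1)}\big)^{1/z}\le2r_b.$$
The last step holds for large $\beta$, because $4z+3-J(g-1)\le-g$ for all $g\ge2$. The center nearest to $v$ is then within $44r_b$ of every site in the group. By (6), it hits two selected demands, a contradiction.

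**The count.** Call a cheap group *simple* if $g=1$ and its zone contains exactly one point of $V$. Every other cheap group has at least $2g$ points of $V$ in its zone.

Let $u$ be the number of simple groups, and let $y$ be the number of demands in the other cheap groups. Since zones are disjoint,
$$e+u+y=k+s+1,\qquad u+2y\le|V|\le k.$$
Subtracting gives $y+s+1\le e$. Hence $s+1=O(G/\ell)$ and $|V|-u\le e+y\le2e$.

Each simple group, with leader $a$, identifies a distinct $v\in V$ with $d(q_a,v)\le2r_a$ and $D_v\ge18r_a$. The eviction leaves all selected demands but one hit by $C_t$. Thus all but $2e+1\le3e=O(G/\ell)$ centers of $V$ are held. $\square$
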